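# THE EFFECTIVE SIZE OF A MATCHING MARKET UNDER SOCIAL INFLUENCE: A SPECTRAL LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When participants in a matching market discuss their options before being matched, one person's evaluation informs the preferences of many. A market with $N$ players may then be as cheap to learn as a much smaller one. We ask how much smaller, and which feature of the social network decides this. For Friedkin–Johnsen deliberation the answer is spectral. Normalize the social propagation operator by each player's total influence, and let $d(t)$ be the sum of the squares of those singular values that are at least $t$. With $K\ge N$ arms, the minimax number of evaluations needed to find an $\varepsilon$-stable matching lies, up to logarithmic factors, between $Kd(50\varepsilon)/\varepsilon^2$ and $Kd(c\varepsilon/\log(N/\varepsilon))/\varepsilon^2$. This holds for every directed weighted network and all anchoring weights, and a logarithmic gap between the two thresholds is unavoidable. An explicit rule is nearly optimal: sample each player in proportion to her influence times her own variance. The full sum $d(0)$ governs exact identification of the player-optimal matching at small gaps. On lattices, the law has a critical dimension of four.

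## 1 INTRODUCTION

Students choosing schools and workers choosing employers compare notes, and the rankings they submit blend the experience of many people. A platform that pays for each interview or trial placement can benefit from this. If a group of friends will end up agreeing, its members need not all try every option.

Anonymous (2026) introduced a model of this situation. Players make noisy evaluations of their intrinsic utilities, deliberate over a network, and are matched according to their settled opinions. That work identifies a *source–destination mismatch*: the player whose ranking is in doubt need not be the player worth sampling. It proves a lower bound and analyzes an algorithm, SAE-Q. Both guarantees involve optimization problems that depend on the unknown utilities. The effect of topology on cost is examined numerically, with five players.

We ask a question that those guarantees leave unanswered: **how many independent players is a given network worth?**

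The answer must depend on the required accuracy, because utilities are bounded and weak sources can be ignored at coarse scales. It must also accommodate directed influence, for which eigenvalues are misleading. Our contributions are as follows.

- We define an effective size from the singular values of the influence-normalized operator, and prove that it lower-bounds the minimax cost on every network (Section 5).
- We give an explicit, nonadaptive sampling rule. For every network and budget, its accuracy is minimax optimal up to logarithmic factors (Section 6).
- We determine the unavoidable resolution of this spectral description, evaluate it on lattices, and extend it to exact identification (Section 6).

## 2 MOTIVATING ILLUSTRATION OF SHARED EVIDENCE

Consider a hub who listens to nobody and $m$ followers. Each follower puts weight $\alpha$ on her own evaluation and $1-\alpha$ on the hub's. If errors much larger than $\alpha$ are tolerable, only the hub needs to be sampled. At finer accuracy the followers matter. Giving the hub $2$ units of sampling effort and each follower $2\alpha^2$ units makes every opinion's variance at most one. The market thus behaves like one player at coarse scales and like $1+m\alpha^2$ players at fine scales.

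Natural rules miss this saving. For $\alpha=m^{-1/2}$, unit variance everywhere has the following costs.

| Allocation | Total effort |
|---|---|
| Uniform | $m+1$ |
| Proportional to total influence | at least $\sqrt m$ |
| Each player samples just enough for herself | at least $\sqrt m/2$ |
| The allocation above | $4$ |

Now start from the influence-proportional allocation and multiply each player's effort by the variance of her own opinion. The hub receives $1$ and each follower about $\alpha^2$, which are the proportions used above. Section 6 shows that a smoothed version of this correction works on every network.

## 3 RELATED WORK

**Pure exploration in matching markets.** Hosseini et al. (2024), Pagare et al. (2025) and Athanasopoulos et al. (2026) study stable matching identification without social influence. With influence, the closest work is Anonymous (2026), whose upper bound is at least $NK$ and contains a support-size factor that can reach $2N$. Our upper bounds have no such factor, and those for approximate stability can be far below $NK$. Experimental design for linear bandits (Fiez et al., 2019) also leads to allocation programs, but does not evaluate them in terms of a network.

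**Sample complexity of opinion formation.** Neumann et al. (2024) and Feng et al. (2025) estimate individual opinions or aggregates in sublinear time. Closest to our question, Liu et al. (2025) minimize total samples subject to a variance constraint on every equilibrium opinion, for symmetric operators. Their degree-based bounds can differ by a polynomial factor. Their bounds for general weights are empirically tight but carry no approximation guarantee. Lemmas 3 and 5 below determine their program within $O(\log N)$ on every weighted graph. We also treat directed networks and bounded utilities, where allowing bias changes the answer polynomially.

**Potential theory and operator ideals.** For symmetric operators and no truncation, our formula is a finite counterpart of the energy criteria of Quinn & Verbitsky (2018, Theorem 1.2, $q=1/2$). Lemma 2 is the classical first-entry decomposition (see Dellacherie et al., 2014). Lemma 3 adapts the argument bounding eigenvalues by the 2-summing norm (Pietsch, 1987). Relating large eigenvalues to communities is familiar from threshold rank (Arora et al., 2010). To our knowledge, the characterization at every accuracy and on every directed network is new.

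## 4 MODEL AND LEARNING PROTOCOL

**Social preference formation.** We use the model of Anonymous (2026), with $N\ge2$ players and $K\ge N$ arms. Intrinsic utilities $\mu\in(0,1]^{N\times K}$ are unknown. The column-stochastic influence matrix $P$ and the anchoring matrix $A=\operatorname{diag}(\alpha_u)$, with $\alpha_u\in(0,1]$, are known. The dynamics of Friedkin & Johnsen (1990) converge to

$$\Theta=(\theta_{u,v})=G\mu,\qquad G:=\Gamma^\top=[I-(I-A)P^\top]^{-1}A .$$

The matrix $G$ is nonnegative and row-stochastic. We write $B=G^{-1}$. For nonnegative vectors, $|x|=\sum_w x_w$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Social stability.** Arms have known strict priorities, and everyone prefers being matched. An unmatched player has utility zero. A matching $M$ is *$\varepsilon$-stable* if no pair $(u,v)$ satisfies both $u\succ_v M^{-1}(v)$ and $\theta_{u,v}>\theta_{u,M(u)}+\varepsilon$. When social preferences are strict, let $M^\star$ be the player-optimal stable matching (Gale & Shapley, 1962), and put

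$$\Delta(\mu)=\min_{u,\;v\ne M^\star(u)}|\theta_{u,M^\star(u)}-\theta_{u,v}|.$$

**Pure exploration.** Evaluating $(w,v)$ returns $\mu_{w,v}$ plus independent, centered, 1-sub-Gaussian noise. Lower bounds use standard Gaussian noise. A procedure samples adaptively, stops almost surely, and outputs a matching. Its cost $C_\tau$ is its number of evaluations.

A procedure is *$(\varepsilon,\delta)$-correct* if, for every $\mu$, its output is $\varepsilon$-stable with probability at least $1-\delta$. Let $\mathsf C(\varepsilon,\delta)$ be the least worst-case expected cost of such a procedure, with the worst case taken over utilities, priorities and noise. A procedure is *$\delta$-correct* if it outputs $M^\star$ with probability at least $1-\delta$ on every strict instance.

## 5 LEARNING CHALLENGES

### 5.1 Measuring the Size of a Network

Neither the eigenvalues nor the ordinary singular values of $G$ measure the cost. On a directed path with anchoring $\alpha$, all eigenvalues but one equal $\alpha$, although the path contains about $\alpha N$ largely independent segments. On the star of Section 2, the top singular value is of order $\sqrt N$, although the market is cheap. We therefore weight players by influence.

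**Definition 1 (Effective size).** Fix a positive vector $\nu\in\mathbb R^N$, by default $\nu=\mathbf 1$. Let $\sigma=G^\top\nu$ be the vector of total influences. Let $s_1\ge\dots\ge s_N$ be the singular values of $\operatorname{diag}(\sigma)^{1/2}\,G\,\operatorname{diag}(\sigma)^{-1/2}$. The *effective size at scale $t$* is

$$d(t)=\sum_{i:\,s_i\ge t}s_i^2 .$$

Since $G\mathbf 1=\mathbf 1$, we have $d(t)\ge1$ for $t\le1$. Set

$$\Lambda=|\nu|/\min_u\nu_u,\qquad L=\lceil\log_2\Lambda\rceil+2 .$$

Set $\ell=1$ if the normalized matrix is symmetric, and $\ell=1+\log N$ otherwise. The general bounds below hold for every $\nu$. The default gives $\Lambda=N$.

**Example 1 (Undirected networks).** Suppose $P_{w,u}=c_{uw}/\deg(u)$ for symmetric weights $c$, and all $\alpha_u<1$. Take $\nu_u=\alpha_u\deg(u)/(1-\alpha_u)$. Then $B=I+\operatorname{diag}(\nu)^{-1}\mathcal L$, where $\mathcal L$ is the graph Laplacian. Hence $\sigma=\nu$, $\ell=1$, and the $s_i$ are the eigenvalues of $\Gamma$. With common anchoring $\alpha$,

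$$s_i=\frac{\alpha}{\alpha+(1-\alpha)\omega_i},\tag{1}$$

where the $\omega_i$ are the normalized Laplacian eigenvalues. If the graph is also unweighted, then $\Lambda\le N^2$.

### 5.2 Sample Complexity Lower Bound

**Theorem 1 (Spectral lower bound).** *For every network, $0<\varepsilon\le1/50$ and $0<\delta<1/8$,*

$$\mathsf C(\varepsilon,\delta)\ \ge\ \frac{K\,d(50\varepsilon)}{1536\,\ell\,\varepsilon^2}\,\log\frac1{8\delta}.$$

*The bound already holds for some priority order common to all arms.*

The proof must hide a perturbation from an arbitrary allocation while keeping all utilities in $(0,1]$. Singular vectors offer no coordinatewise control. We obtain it by composing $G$ with an operator of bounded $\|\cdot\|_\infty$ norm so that the product is self-adjoint (Appendix B).

## 6 INFLUENCE-WEIGHTED LEARNING

Algorithm 1 first smooths $G$, which suppresses its small singular values at the price of a small bias. It then applies the correction from Section 2.

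> **Algorithm 1: Influence–Variance Sampling**
>
> **Require:** $\varepsilon,\delta\in(0,1)$, the operator $G$, and the arm priorities.
>
> 1. Set $\eta=\varepsilon/(4L^2)$ and $T=G(I+\eta B)^{-L}$.
> 2. For each player, set $V_u=\sum_wT_{uw}^2/\sigma_w$ and $x_u=\sigma_uV_u$.
> 3. Split the players into at most $L$ classes, within each of which $V$ varies by a factor of at most two. For each class $E$, set $F_{\cdot,E}=G_{\cdot,E}(G_{E,E})^{-1}T_{E,E}$.
> 4. For each arm $v$, collect $\lceil8\log(NK/\delta)\rceil$ batches of $\lceil256L|x|/\varepsilon^2\rceil$ evaluations. Each evaluation $Y$ is made by an independently drawn player $w$, chosen with probability $x_w/|x|$.
> 5. Let $\hat\theta_{u,v}$ be the median, over arm $v$'s batches, of the batch average of $|x|F_{uw}Y/x_w$.
> 6. Return player-proposing Gale–Shapley on $\hat\Theta$, with ties broken arbitrarily and the outside option last.

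**Theorem 2 (Spectral upper bound).** *On every network, Algorithm 1 uses*

$$O\!\left(\frac{KL}{\varepsilon^2}\;d\!\left(\frac{\varepsilon}{16L^2}\right)\log\frac{NK}{\delta}\right)$$

*evaluations. With probability at least $1-\delta$, its output is $\varepsilon$-stable, and equals $M^\star$ if preferences are strict and $\Delta(\mu)>\varepsilon$.*

Theorems 1 and 2 evaluate $d$ at different scales. They nevertheless determine the accuracy that a given budget can buy, up to logarithmic factors.

**Corollary 1 (Optimal accuracy).** *For a budget $C$, let $t_*=\inf\{t>0:Kd(t)\le Ct^2\}$, and suppose $t_*\le1$. Then $\varepsilon_*=\inf\{\varepsilon:\mathsf C(\varepsilon,1/16)\le C\}$ satisfies*

$$\frac{t_*}{50\sqrt\ell}\ \le\ \varepsilon_*\ \le\ O\!\left(L^2+\sqrt{L\log(NK)}\right)t_* .$$

A different allocation narrows the gap between the scales to one logarithm. This is best possible.

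**Theorem 3 (Resolution of the spectral law).**

*(a) For every network and $\varepsilon\in(0,1)$, with $k=\lceil\log_2(8\Lambda/\varepsilon)\rceil$,*

$$\mathsf C(\varepsilon,\delta)=O\!\left(\frac{Kk^4}{\varepsilon^2}\;d\!\left(\frac{\varepsilon}{32k}\right)\log\frac{NK}\delta\right).$$

*(b) There are cubic graphs with $s_1=1$, $s_2=O(1/\log N)$ and $\mathsf C(1/50,\delta)\ge K\sqrt N\log\frac1{8\delta}$. Hence the threshold in (a) cannot be raised to $\varepsilon/o(\log N)$, even with a prefactor $N^{o(1)}$.*

*(c) With $\nu$ as in Example 1, there are undirected networks with arbitrarily large $L$, $d(0)\le10$ and $\mathsf C(1/50,\delta)=\Omega(KL\log\frac1{8\delta})$. Hence the prefactor $L$ in Theorem 2 is necessary.*

The truncation can change the exponent of $\varepsilon$.

**Corollary 2 (Critical dimension).** *Fix $D$. Consider the torus $(\mathbb Z/n\mathbb Z)^D$ with common anchoring $\alpha$, where $n^{-2}\le\alpha\le\varepsilon\le1/100$. For $\delta\le1/16$, up to factors polylogarithmic in $NK$,*

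$$\mathsf C(\varepsilon,\delta)\ \asymp\ KN\,\alpha^{D/2}\,\varepsilon^{-\max\{2,\,D/2\}}\log(1/\delta).$$

Finally, we return to the exact objective of Anonymous (2026). At small gaps, the whole spectrum counts.

**Theorem 4 (Exact identification).** *Let $\delta\in(0,1/2)$.*

*(a) There is a $\delta$-correct procedure that outputs Gale–Shapley on $G\hat\mu$, where $\hat\mu$ holds the cumulative empirical means. It does not know $\Delta=\Delta(\mu)$, and satisfies*

$$\mathbb E_\mu C_\tau=O\!\left(NK+\frac{KL\,d(0)}{\Delta^2}\log\frac{NK\log(4/\Delta)}{\delta}\right).$$

*(b) For every network and $0<\Delta\le\alpha_{\min}/200$, there are priorities and an instance with $\Delta(\mu)\ge\Delta$ on which every $\delta$-correct procedure has*

$$\mathbb E_\mu C_\tau\ge\frac{K\,d(0)}{1024\,\ell\,\Delta^2}\,\mathrm{kl}(1-\delta,\delta),$$

*where $\mathrm{kl}$ is binary relative entropy.*

**Remark 1 (Scope).** These results are specific to each network but worst-case over utilities and priorities. SAE-Q can be cheaper when only a few comparisons are close. Algorithm 1 has the platform estimate the settled opinions itself, whereas Theorem 4(a) follows the original protocol. The law also needs the equilibrium structure of $G$: it fails for general averaging operators (Appendix D).

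## 7 CONCLUSION

The worst-case cost of learning a socially stable matching is governed by the influence-normalized singular values that exceed the target accuracy. In this worst-case sense, the source–destination mismatch has a simple remedy: once effort is weighted by influence, a player's own variance tells the platform how to correct it. Removing the factor $\ell$ for directed networks, and treating markets with far fewer arms than players, remain open.

## REFERENCES

Anonymous. Learning stable matchings under social influence: A bandit approach. Under review for ICLR 2027, 2026.

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

A. Athanasopoulos, A.-M. George, and C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. *UAI*, 2026.

C. Dellacherie, S. Martínez, and J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

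A. Erdil and H. Ergin. What's the matter with tie-breaking? Improving efficiency in school choice. *American Economic Review*, 98(3), 2008.

W. Feng, Z. Li, and P. Peng. Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin–Johnsen model. arXiv:2509.13112, 2025.

T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

N. Friedkin and E. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15, 1990.

D. Gale and L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69, 1962.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

R. Horn and C. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

H. Hosseini, S. Roy, and D. Zhang. Putting Gale & Shapley to work: Guaranteeing stability through learning. *NeurIPS*, 2024.

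E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

H. Liu, R. Rajaraman, R. Sundaram, A. Vullikanti, O. Wasim, and H. Xu. Sample complexity of linear regression models for opinion formation in networks. *AAAI*, 2025.

S. Neumann, Y. Dong, and P. Peng. Sublinear-time opinion estimation in the Friedkin–Johnsen model. arXiv:2404.16464, 2024.

T. Pagare, A. Bandyopadhyay, and S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.

A. Pietsch. *Eigenvalues and s-Numbers*. Cambridge University Press, 1987.

S. Quinn and I. Verbitsky. A sublinear version of Schur's lemma and elliptic PDE. *Analysis & PDE*, 11, 2018.

## A PROPERTIES OF THE SOCIAL OPERATOR

Write $\|f\|_p^2=\sum_wp_wf_w^2$ for any weight vector $p\ge0$. Singular values $s_i(\cdot)$, adjoints and the operator norm $\|\cdot\|_\sigma$ refer to the inner product with weights $\sigma$. Thus $s_i=s_i(G)$. We use three published facts.

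- **Design** (Kiefer & Wolfowitz, 1960). For every $r$-dimensional subspace of $\mathbb R^N$, there is a probability vector $\xi$ with $\|g\|_\infty^2\le r\|g\|_\xi^2$ on that subspace.
- **Products** (Horn & Johnson, 1991, §3.3). $\sum_is_i(X_1\cdots X_m)^2\le\sum_i\prod_js_i(X_j)^2$.
- **Change of measure** (Kaufmann et al., 2016, Lemma 1). Let $n_{w,v}$ be the expected evaluation counts under $\mu$. For any instance $\lambda$ and event $\mathcal E$ determined at stopping,
$$\tfrac12\sum_{w,v}n_{w,v}(\mu_{w,v}-\lambda_{w,v})^2\ge\mathrm{kl}\big(\mathbb P_\mu(\mathcal E),\mathbb P_\lambda(\mathcal E)\big).$$

The matrix $B=I+A^{-1}(I-A)(I-P^\top)$ has nonpositive off-diagonal entries, and

$$B\mathbf 1=\mathbf 1,\qquad\sigma^\top B=\nu^\top,\qquad|B_{uw}|\le1/\alpha_u .$$

A matrix with nonpositive off-diagonal entries and positive row sums has a nonnegative inverse, by its Neumann series. Since $\sigma_w\ge\nu_uG_{uw}$ and $G$ is stochastic,

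$$\sum_wG_{uw}^2/\sigma_w\le1/\nu_u,\qquad|\sigma|=|\nu|.\tag{2}$$

Jensen's inequality gives the implication

$$X\ge0,\quad X\mathbf 1\le\mathbf 1,\quad\sigma^\top X\le\sigma^\top\quad\Longrightarrow\quad\|X\|_\sigma\le1.\tag{3}$$

Applying (3) to $I-\alpha_{\min}B$ yields $\|B\|_\sigma\le2/\alpha_{\min}$. Therefore

$$d(0)=d(\alpha_{\min}/2).\tag{4}$$

**Lemma 1 (Smoothing).** *For $\eta>0$, let $R=(I+\eta B)^{-1}$.*

*(i) Both $R$ and $R^*$ are nonnegative with row sums at most one, and $G(I-R)=\eta R$.*

*(ii) $s_i/(s_i+\eta)\le s_i(R)\le\min\{1,2s_i/\eta\}$.*

*(iii) For every integer $k\ge1$, we have $0\le GR^k\le G$ entrywise and $\|G-GR^k\|_\infty\le k\eta$.*

*Proof.* (i) The sign pattern and row sums of $I+\eta B$ give $R\ge0$ and $R\mathbf 1=\mathbf 1/(1+\eta)$. Multiplying $\sigma^\top(I+\eta B)\ge\sigma^\top$ by $R$ gives $\sigma^\top\ge\sigma^\top R$. This is the row-sum bound for $R^*_{wu}=\sigma_uR_{uw}/\sigma_w$. The identity follows from $I-R=\eta BR$.

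(ii) By (3), $\|R\|_\sigma\le1$. Together with $R=G(I-R)/\eta$, this gives the upper bound. There is an $i$-dimensional subspace on which $\|Bf\|_\sigma\le\|f\|_\sigma/s_i$. On its image under $I+\eta B$, we have $\|Rg\|_\sigma\ge\|g\|_\sigma/(1+\eta/s_i)$. The max–min principle gives the lower bound.

(iii) Part (i) and telescoping give $G-GR^k=\eta(R+\dots+R^k)$. ∎

**Lemma 2 (First entry).** *For every nonempty set $E$ of players, $H=G_{\cdot,E}(G_{E,E})^{-1}$ is well defined, nonnegative, and has row sums at most one.*

*Proof.* Let $O$ be the complement of $E$, which we may assume nonempty. The block $B_{O,O}$ has a nonnegative inverse, and $\det G_{E,E}=\det G\,\det B_{O,O}\ne0$. The rows of $H$ indexed by $E$ form the identity. From $(BG)_{O,E}=0$ we obtain $H_{O,E}=-B_{O,O}^{-1}B_{O,E}\ge0$. Finally, $B\mathbf 1=\mathbf 1$ gives $\mathbf 1-H_{O,E}\mathbf 1=B_{O,O}^{-1}\mathbf 1\ge0$. ∎

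## B INFORMATION LOWER BOUND

**Lemma 3 (A bounded hidden perturbation).** *For every $t\in(0,1]$ and $n\in\mathbb R_+^N$, there are a player $u$ and a vector $f$ with*

$$(Gf)_u=1,\qquad\|f\|_\infty\le12/t,\qquad\|f\|_n^2\le128\,\ell\,|n|/d(t).$$

*Proof.* By homogeneity, assume $|n|=1$. Any resulting $f$ also serves for $n=0$.

**Step 1: Symmetrization.** Among indices with $s_r\ge t$, choose $r$ maximizing $rs_r^2$. Summing $s_i^2\le rs_r^2/i$ over these indices gives

$$d(t)\le(1+\log N)\,rs_r^2.\tag{5}$$

Apply Lemma 1 with $\eta=s_r$, and put $Z=(I-R)R^*$ and $W=RR^*$. Then $\|Z\|_\infty\le2$ and $GZ=\eta W$. Since $s_r(R)\ge1/2$, the self-adjoint operator $W$ has an $r$-dimensional invariant subspace $\mathcal S$ on which its eigenvalues are at least $1/4$.

**Step 2: A norm controlling both size and information.** Let $p_w=\frac12\sum_un_u|Z_{uw}|$, so that $|p|\le1$. Cauchy–Schwarz gives $\|Zg\|_n^2\le4\|g\|_p^2$. Let $\xi$ be a Kiefer–Wolfowitz design for $\mathcal S$, and set $q=p+\xi$. Choose a basis $e_1,\dots,e_r$ of $\mathcal S$ that is orthonormal for $\|\cdot\|_q$.

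In any inner product, the squared Hilbert–Schmidt norm dominates the sum of squared eigenvalues. Hence

$$\sum_uq_u\sum_i(We_i)_u^2\ge r/16.$$

Since $|q|\le2$, some $u$ has $\sum_i(We_i)_u^2\ge r/32$. So there is $g\in\mathcal S$ with $\|g\|_q=1$ and $a:=(Wg)_u\ge\sqrt{r/32}$. It satisfies $\|g\|_\infty\le\sqrt r$ and $\|g\|_p\le1$.

**Step 3: Rescaling.** Put $f=Zg/(\eta a)$. Then $(Gf)_u=1$, and

$$\|f\|_\infty\le2\sqrt{32}/s_r\le12/t,\qquad\|f\|_n^2\le128/(rs_r^2).$$

With (5), this proves the claim for $\ell=1+\log N$.

If $G$ is self-adjoint, repeat Step 2 with $W=G$ and $p=n$. Take $\mathcal S$ to be the span of all $r$ eigenvectors with $s_i\ge t$. This gives $a^2\ge d(t)/2\ge rt^2/2$. Then $f=g/a$ has $\|f\|_\infty\le\sqrt2/t$ and $\|f\|_n^2\le2/d(t)$. ∎

**Lemma 4 (Reduction to matching).** *Call $(u,h)$ admissible if $\|h\|_\infty<1/2$ and $(Gh)_u>\varepsilon$. Suppose that every $n\in\mathbb R_+^N$ has an admissible pair with $\|h\|_n^2\le|n|/Q$. Then, for some common priority order, every $(\varepsilon,\delta)$-correct procedure has expected cost at least $\frac{KQ}3\log\frac1{8\delta}$ at $\mu\equiv1/2$.*

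*Proof.* Split the players into two sets of size at most $\lceil N/2\rceil$. We claim that one of them, $U$, has the following property: every $n$ has an admissible pair with $u\in U$ and $\|h\|_n^2\le2|n|/Q$. Otherwise each set has a counterexample of total mass one, and the sum of these two vectors contradicts the hypothesis.

Let every arm rank $U$ first. Let $\mathcal E_v$ be the event that arm $v$ is not assigned to a member of $U$. Then

$$\sum_v\mathbb P_\mu(\mathcal E_v)\ge K-\lceil N/2\rceil\ge K/3.$$

We may assume the expected cost is finite. Let $n_v$ be the vector of expected counts for arm $v$. Choose $(u,h)$ for $n_v$ as above, and obtain $\lambda$ by adding $h$ to column $v$ of $\mu$. This is a valid instance.

Under $\lambda$, player $u$ values $v$ above $1/2+\varepsilon$ and every other outcome at most $1/2$. On $\mathcal E_v$, the pair $(u,v)$ therefore violates $\varepsilon$-stability, so $\mathbb P_\lambda(\mathcal E_v)\le\delta$. Change of measure and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ give

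$$|n_v|/Q\ge\mathbb P_\mu(\mathcal E_v)\log(1/\delta)-\log2.$$

Sum over $v$. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $t=50\varepsilon$, and take $h=2\varepsilon f$. Then $\|h\|_\infty\le24/50$ and $(Gh)_u=2\varepsilon$. Lemma 4 applies with $Q=d(50\varepsilon)/(512\,\ell\,\varepsilon^2)$. ∎

## C ANALYSIS OF ALGORITHM 1

**Lemma 5 (Bias, variance and budget).** *The classes in Step 3 exist, and*

$$\|G-F\|_\infty\le\varepsilon/4,\qquad\max_u\sum_wF_{uw}^2/x_w\le2L,\qquad|x|\le2d(\eta/4).$$

*If Steps 1–3 are run with $\eta=0$, then $F=G$, $|x|=d(0)$, and the variance bound still holds.*

*Proof.* By Lemma 1(iii), $0\le T\le G$, and the rows of $T$ sum to at least $1-L\eta\ge1/2$. Cauchy–Schwarz and (2) give

$$\frac1{4|\nu|}\le V_u\le\frac1{\min_w\nu_w}.$$

The endpoints have ratio $4\Lambda\le2^L$, so $L$ classes suffice.

Fix a class $E$, and take $H$ from Lemma 2. Then $(G-F)_{\cdot,E}=H(G-T)_{E,E}$ is nonnegative with row sums at most $L\eta$. Summing over classes gives $\|G-F\|_\infty\le L^2\eta=\varepsilon/4$.

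Since $F_{\cdot,E}=HT_{E,E}$, Jensen's inequality gives

$$\sum_{w\in E}\frac{F_{uw}^2}{x_w}\le\sum_{e\in E}H_{ue}\sum_{w\in E}\frac{T_{ew}^2}{\sigma_wV_w}\le\frac{\max_EV}{\min_EV}\le2.$$

Summing over classes proves the variance bound.

Finally, $|x|=\sum_{u,w}\sigma_uT_{uw}^2/\sigma_w=\sum_is_i(T)^2$. For $\eta=0$, this is $d(0)$. For $\eta>0$, the product inequality and Lemma 1(ii) give

$$|x|\le\sum_is_i^2\min\{1,2s_i/\eta\}^{2L}\le d(\eta/4)+N4^{-L}\le2d(\eta/4).\qquad∎$$

**Lemma 6 (Estimation).** *Suppose $\|G-F\|_\infty\le\varepsilon/4$ and $\sum_wF_{uw}^2/x_w\le a$ for all $u$, with $0/0=0$. Run Steps 4–5 with batch size $\lceil128a|x|/\varepsilon^2\rceil$. With probability at least $1-\delta$, every estimate satisfies $|\hat\theta_{u,v}-\theta_{u,v}|\le\varepsilon/2$.*

*Proof.* Each term $|x|F_{uw}Y/x_w$ has mean $(F\mu)_{u,v}$, which is within $\varepsilon/4$ of $\theta_{u,v}$. Since $\mathbb E[Y^2\mid w]\le2$, its second moment is at most $2a|x|$. By Chebyshev's inequality, a batch average misses its mean by more than $\varepsilon/4$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the batches do so with probability at most $\delta/(NK)$. Take a union bound. ∎

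The next lemma uses the stable improvement cycles of Erdil & Ergin (2008).

**Lemma 7.** *Under strict preferences, whether a matching $M$ of all players is the player-optimal stable matching depends only on the priorities and on which arms each player $u$ prefers to $M(u)$.*

*Proof.* Say that $u$ *desires* those arms. They clearly determine stability, so assume $M$ is stable. For each desired arm $v$, let $\phi(v)$ be its favorite among the players desiring it. It suffices to show that $M$ fails to be player-optimal exactly when $v\mapsto M(\phi(v))$ has a cycle.

Given a cycle, reassign each of its arms $v$ to $\phi(v)$. Every player who moves improves. An arm on the cycle cannot block, since it holds its favorite desiring player. A blocking pair involving any other arm would also block $M$. The new matching is therefore stable, and $M$ is not optimal.

Conversely, let $M'\ne M$ be optimal, and let $S$ be the set of players whose partners differ. Each $u\in S$ desires $M'(u)$, which is occupied under $M$ by stability. Hence $M'(S)=M(S)$. For $v\in M(S)$, we have $\phi(v)\in S$, since otherwise $(\phi(v),v)$ blocks $M'$. The map thus sends $M(S)$ into itself and has a cycle. ∎

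**Proof of Theorem 2.** Lemma 5 bounds the cost. On the event of Lemma 6 with $a=2L$, every comparison with gap above $\varepsilon$ has the correct estimated sign. A pair violating $\varepsilon$-stability would therefore block the output under $\hat\Theta$, which is impossible. If $\Delta(\mu)>\varepsilon$, Lemma 7 shows that the output is $M^\star$. ∎

**Proof of Corollary 1.** For $t<t_*$, we have $Kd(t)>Ct^2$. At $\varepsilon=t/(50\sqrt\ell)$, Theorem 1 gives a cost above $(2500\log2/1536)\,C>C$.

For $t>t_*$, take $\varepsilon=at$ with $a\ge16L^2$. If $\varepsilon\ge1$, no samples are needed. Otherwise Theorem 2 gives cost $O(CL\log(NK)/a^2)$. This is at most $C$ once $a$ exceeds a suitable multiple of $\sqrt{L\log(NK)}$. ∎

**Proof of Corollary 2.** The torus has $\omega_j=D^{-1}\sum_{i=1}^D(1-\cos(2\pi j_i/n))\asymp\|j\|_2^2/n^2$ for $j\in\mathbb Z^D\cap(-n/2,n/2]^D$. Since $n\sqrt\alpha\ge1$, counting lattice points in (1) gives

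$$\#\{i:s_i\ge t\}\asymp N\min\{1,\alpha/t\}^{D/2}\qquad(0<t\le1/2).$$

Sum over dyadic ranges of $s_i$. For $\alpha\le t\le1/2$, the quantity $d(t)/(N\alpha^{D/2})$ has order $1$, $\log(1/t)$ or $t^{2-D/2}$, according as $D<4$, $D=4$ or $D>4$. For $t<\alpha$, the same expressions are upper bounds. Substitute into Theorems 1 and 2. ∎

## D RESOLUTION OF THE SPECTRAL LAW

**Proof of Theorem 3(a).**

**Step 1: Low-rank approximation.** Let $J=\lceil\log_2(8/\varepsilon)\rceil\le k$. For $0\le j\le J$, set $\eta_j=2^j\varepsilon/(8k)$ and $r_j=\#\{i:s_i\ge\eta_j/4\}$.

Fix $j<J$, and let $R=(I+\eta_jB)^{-1}$. By Lemma 1(ii), there is $X$ with $\|X\|_\sigma\le1/2$ and $\operatorname{rank}(R-X)\le r_j$. The matrix

$$F_j:=G(R^k-X^k)=G\sum_{i=0}^{k-1}R^i(R-X)X^{k-1-i}$$

has rank at most $kr_j$. By (2) and Cauchy–Schwarz, $\|GX^k\|_\infty\le\sqrt\Lambda\,2^{-k}\le\varepsilon/8\le k\eta_j$. Lemma 1(iii) then gives

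$$\|G-F_j\|_\infty\le2k\eta_j.$$

The same bound holds for $F_J:=0$, because $k\eta_J\ge1$. In particular, $\|G-F_0\|_\infty\le\varepsilon/4$.

**Step 2: Allocation for one piece.** Let $Y$ be a matrix of rank $r$ with $\|Y\|_\infty\le b$. Let $\xi$ be a design for its range. Then

$$\|Yh\|_\infty^2\le r\|Yh\|_\xi^2\le\|h\|_y^2,\qquad\text{where }y_w=rb\sum_u\xi_u|Y_{uw}|,$$

and $|y|\le rb^2$. For $Y=F_j-F_{j+1}$, we have $r\le2kr_j$ and may take $b=6k\eta_j$. This gives weights $y^j$ with $|y^j|\le72k^3r_j\eta_j^2$.

**Step 3: Summation.** Put $x=J\sum_{j<J}y^j$. Telescoping and Cauchy–Schwarz give $\|F_0h\|_\infty^2\le\|h\|_x^2$ for all $h$. Equivalently, $\sum_w(F_0)_{uw}^2/x_w\le1$ for every $u$. Moreover,

$$\sum_jr_j\eta_j^2=\sum_i\ \sum_{j:\,\eta_j\le4s_i}\eta_j^2\le\tfrac{64}3\,d(\eta_0/4).$$

Thus $|x|=O(k^4d(\varepsilon/(32k)))$. Apply Lemma 6 with $F=F_0$ and $a=1$, and run Gale–Shapley. ∎

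Both remaining parts use the following consequence of Lemma 4. Suppose there are $m$ disjoint sets $S$, each having a player $u$ with $\sum_{w\in S}G_{uw}\ge1/2$. Given $n$, take $h=\mathbf 1_S/3$ for the set of least $n$-mass. Lemma 4 applies with $Q=9m$, so

$$\mathsf C(1/50,\delta)\ge3Km\log\frac1{8\delta}.\tag{6}$$

With common anchoring, we also have $G=\alpha\sum_{j\ge0}(1-\alpha)^j(P^\top)^j$.

**Proof of Theorem 3(b).** Take a family of cubic graphs whose nontrivial random-walk eigenvalues have absolute value bounded away from one (Hoory et al., 2006). Set $\rho=\lfloor\frac14\log_2N\rfloor$ and $\alpha=1/\rho$. By (1), $s_1=1$ and $s_2=O(1/\log N)$.

A ball of radius $2\rho$ has at most $3\sqrt N$ vertices. Greedy packing therefore gives at least $\sqrt N/3$ disjoint balls of radius $\rho$. Each center places weight at least $1-(1-\alpha)^\rho>1/2$ on its ball. Apply (6). ∎

**Proof of Theorem 3(c).** Take $m\ge2$ paths, each with vertices $1,\dots,m$, and a common hub serving as vertex $m+1$ of each. Give edge $(j,j+1)$ weight $9^j$, and set $\alpha=1/m$. Then $L=\Theta(m)$.

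A walk from a free end needs $m$ steps to reach the hub. That player therefore puts weight at least $1-(1-1/m)^m>1/2$ on her own path, and (6) applies.

Delete the hub's row and column from the symmetrically normalized adjacency matrix. Each remaining row has at most two nonzero entries, each at most $1/3$. By interlacing, the second largest random-walk eigenvalue is at most $2/3$. Hence $s_i\le3\alpha$ for $i\ge2$, and $d(0)\le1+9m^2\alpha^2=10$. ∎

**Remark 2 (General averaging operators).** On the graphs in (b), replace $G$ by $(P^\top)^\rho$, which is unanchored averaging stopped after $\rho$ steps. Its nontrivial singular values are at most $N^{-c}$ for some $c>0$. Yet (6), which holds for any stochastic operator, still gives a cost of order at least $K\sqrt N$. The upper bounds of Theorems 2 and 3(a) therefore fail for this operator.

## E EXACT IDENTIFICATION

**Proof of Theorem 4(a).** Take $x$ from Lemma 5 with $\eta=0$. Let $\beta_m=\log(2NKm(m+1)/\delta)$. In epoch $m=1,2,\dots$, bring the count of every pair $(w,v)$ up to $\lceil4L\beta_m4^mx_w\rceil$. Compute $\hat\Theta=G\hat\mu$ and its Gale–Shapley matching $\hat M$. Stop if

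$$|\hat\theta_{u,\hat M(u)}-\hat\theta_{u,v}|>2\cdot2^{-m}\qquad\text{for all }u\text{ and all }v\ne\hat M(u).$$

The counts at each epoch are deterministic. Each error $\hat\theta_{u,v}-\theta_{u,v}$ is therefore sub-Gaussian with variance proxy at most $4^{-m}/(2\beta_m)$. Thus, for $a>0$,

$$\mathbb P\Big(\max_{u,v}|\hat\theta_{u,v}-\theta_{u,v}|>a2^{-m}\Big)\le2NKe^{-a^2\beta_m}.\tag{7}$$

With $a=1$, these probabilities sum to at most $\delta$. Outside those events, all comparisons with $\hat M$ have the correct sign at stopping. Lemma 7 then gives $\hat M=M^\star$.

Let $m_0$ be the least integer with $2^{-m_0}<\Delta/4$. In any epoch $m_0+j$, errors of at most $2^{-m_0}$ force $\hat M=M^\star$, by Lemma 7, and trigger stopping. By (7) with $a=2^j$, the procedure continues past that epoch with probability at most $e^{1-4^j}$. It therefore stops almost surely, and

$$\mathbb E_\mu C_\tau\le NK+4KL\,d(0)\sum_{j\ge0}e^{1-4^j}\beta_{m_0+j+1}4^{m_0+j+1}=O\big(NK+KL\,d(0)\,\beta_{m_0}4^{m_0}\big).$$

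Since $2^{m_0}\le8/\Delta$, this is the stated bound. ∎

**Proof of Theorem 4(b).** For $u\le N$, let arm $u$ rank player $u$ last. Define

$$\theta_{u,v}=\tfrac12+\Delta v/K+2\Delta\,\mathbf 1\{v=u\},\qquad\mu=B\Theta.$$

Then $|\mu_{w,v}-\frac12|\le3\Delta/\alpha_{\min}$. Preferences are strict, and player $u$ prefers arm $u$ to every other arm by a margin in $(\Delta,3\Delta)$. Hence $M^\star(u)=u$ and $\Delta(\mu)\ge\Delta$.

Assume the expected cost is finite, and fix an arm $v$ with expected counts $n_v$. Take $(u,f)$ from Lemma 3 with $n=n_v$ and $t=\alpha_{\min}/2$. For $c\in[3\Delta,4\Delta]$, form $\lambda$ by adding $cf$ to column $v$ if $u\ne v$, and subtracting $cf$ if $u=v$. All entries stay within $99\Delta/\alpha_{\min}<1/2$ of $1/2$. Each social comparison is affine in $c$ and nonzero at $c=0$, so we can choose $c$ to avoid ties.

If $u\ne v$, then $(u,v)$ blocks $M^\star$ under $\lambda$. If $u=v$, then $u$ blocks with any other arm. In either case the target changes. Apply change of measure to the event that the output is $M^\star$. With Lemma 3 and (4), this gives

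$$\mathrm{kl}(1-\delta,\delta)\le\tfrac12(4\Delta)^2\cdot\frac{128\,\ell\,|n_v|}{d(0)}.$$

Summing over the $K$ arms completes the proof. ∎
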